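\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
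\DeclareMathOperator{\conv}{conv}
\setlist[enumerate]{label={\rm(\roman*)},leftmargin=5ex}
\allowdisplaybreaks

\title{AdaGrad-Diff without Bounded Iterates:\\ the Exact Price of Block-wise Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Adaptive gradient methods with one stepsize per block of variables are usually analyzed assuming that their iterates are bounded. The number $d$ of blocks then affects only the constants. We show that, without this assumption, $d$ determines the exponent of the rate. For AdaGrad-Diff on deterministic convex composite problems in Hilbert spaces with a $\nu$-H\"older-smooth term, $\nu<1$, the worst-case exponent is exactly
\[
\max\{0,\;1-d(1-\nu)/2\}.
\]
Thus the standard rate $n^{-(1+\nu)/2}$ is lost by a power of $n$ already with two blocks, and the method approaches the optimal value on every problem if and only if $d(1-\nu)\le2$. We find a second sharp threshold for Lipschitz-smooth stochastic problems under interpolation. With one or two blocks, the squared gradient differences are summable and the iterates converge weakly, almost surely and for every base stepsize. With three blocks, the objective gap can stay above a constant forever, with probability arbitrarily close to one, even though all the sample losses are convex and smooth and share a minimizer. Finally, for every $\nu<1$ the iterates can escape to infinity in the plane. These results settle the two questions on iterate convergence raised by \citet{bsp}. Our lower bounds also hold for block-wise AdaGrad.
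\end{abstract}

\section{Introduction}

Much of the appeal of AdaGrad \citep{duchi} comes from its use of different stepsizes for different groups of variables. Consider the convex composite problem
\begin{equation}\label{eq:problem}
\min_{x\in X}F(x):=f(x)+\varphi(x)
\end{equation}
on a direct sum $X=X_1\oplus\dots\oplus X_d$ of Hilbert spaces, called blocks. \citet{bsp} proposed to solve it by AdaGrad-Diff. Given $\eta,\varepsilon>0$, a possibly stochastic (sub)gradient $g^n$ of $f$ at $x^n$, and $g^{-1}=0$, this method reads
\begin{equation}\label{eq:scheme}
w_i^n=\varepsilon+\Big(\sum_{m=0}^n\norm{g_i^m-g_i^{m-1}}^2\Big)^{1/2},
\qquad
x^{n+1}=\prox^{W_n}_{\eta\varphi}\big(x^n-\eta W_n^{-1}g^n\big),
\end{equation}
where $W_n$ multiplies the $i$-th block by the weight $w_i^n$. Block-wise AdaGrad is the same scheme with $\norm{g_i^m}^2$ in the sum.

Suppose that $\nabla f$ is $\nu$-H\"older continuous and is evaluated exactly. \citet{bsp} proved that the weights are $\OO(n^{(1-\nu)/2})$. They deduced the standard rate $\OO(n^{-(1+\nu)/2})$ for every $d$, \emph{provided that the iterates are bounded}. For $\nu=1$ they removed this proviso and obtained weak convergence to a minimizer. They asked whether the iterates also converge when $\nu<1$. They also asked whether, for stochastic gradients, interpolation suffices to make the squared gradient differences summable and to dispense with boundedness.

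A proviso of this kind has accompanied AdaGrad from the start. It concerns the trajectory and not the problem, so on an unbounded domain it cannot be checked in advance. What does the method guarantee without it?

\paragraph{From the Sum of the Weights to their Product.}
The usual analysis bounds the cumulative objective gap by means of the energy $\norm{x^n-x^\star}_{W_n}^2$. If the iterates are bounded, the energy created by the changes of metric is at most proportional to the \emph{sum} of the weights. In general, however, doubling one weight doubles the energy stored in that block. If the dynamics keeps moving the energy to the block whose weight is about to grow, these factors multiply, and the energy grows like the \emph{product} of the weights, that is, like $n^{d(1-\nu)/2}$. We show that a single convex function can make the method behave in this way forever, and that nothing essentially worse can happen. The same product explains the stochastic threshold. It is dominated by the sum of the squared gradient differences when it has at most two factors.

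\subsection{Related Work}

Accumulating gradient differences gives the standard H\"older rates on bounded domains in the scalar case \citep{rodomanov}, and for bounded trajectories in the block-wise case \citep{bsp}. Boundedness is also assumed for the related schemes of \citet{env} and \citet{wang}, and in the $\OO(1/n)$ guarantees for AdaGrad under interpolation of \citet{vaswani} and \citet{ou}.

On unbounded domains, the scalar version of AdaGrad is well understood. See \citet{orabona} for deterministic H\"older-smooth objectives, and \citet{liu} and \citet{attia} for light-tailed noise. For the coordinate-wise version and deterministic Lipschitz-smooth objectives, \citet{traore} proved convergence of the iterates, and \citet{liu} gave an explicit $\OO(1/n)$ bound. We take from the latter work the idea of dividing the energy by the product of the weights. In that setting the weights are bounded, so the product only enters the constant.

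Among negative results, \citet{besancon} showed that coordinate-wise AdaGrad with a large $\eta$ can diverge on an $(L_0,L_1)$-smooth convex function. The closest lower bounds are those of \citet{ou}. For each horizon $n$, they construct one-dimensional stochastic problems on which the expected error of the averaged AdaGrad iterate is $\Omega(\log n/\sqrt n)$ under sub-Gaussian noise, and $\Omega(1)$ under finite variance. The second bound is caused by rare large gradients, as in an example of \citet{attia}. Our examples have a different cause. They do not depend on the horizon, their gradients are bounded, and they are either deterministic or interpolating. To our knowledge, neither the dependence of the exponent on $d$ nor the threshold under interpolation has been identified before.

\subsection{Contributions}

\begin{itemize}[leftmargin=3ex]
\item We determine the worst-case exponent of deterministic AdaGrad-Diff for every $d\ge1$ and every $\nu\in[0,1[$, where $\nu=0$ stands for Lipschitz-continuous $f$. We also characterize the pairs $(d,\nu)$ for which the optimal value is always approached (Corollary~\ref{cor:exact}). The lower bound holds with $\varphi=0$, at every iteration, and for every way of averaging the iterates (Theorem~\ref{thm:lower}).

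\item We answer the question of \citet{bsp} on interpolation. The answer is positive if and only if $d\le2$ (Theorem~\ref{thm:interp}). The positive part covers composite problems and uses only a second moment of the noise.

\item We answer their question on the H\"older-smooth case in the negative, already for a scalar stepsize in $\R^2$ (Theorem~\ref{thm:plane}).

\item We check that a known anchoring device restores the standard deterministic rate for every $d$ (Proposition~\ref{prop:anchor}).
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:lower} builds the main example and proves the lower bound. Section~\ref{sec:main} states the matching guarantee and the results on the iterates. The guarantees for AdaGrad-Diff are proved in Section~\ref{sec:analysis}. The Appendix contains the two remaining counterexamples and the analysis of the anchored scheme.

\subsection{Notation}

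For a positive operator $W$ we write $\norm{x}_W^2=\ip{Wx}{x}$ and $\prox_h^W(x)=\argmin_{x'}\{h(x')+\frac12\norm{x'-x}_W^2\}$. The class of proper convex lower semicontinuous functions on $X$ is $\Gamma_0(X)$, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. Throughout,
\[
\beta=\frac{1-\nu}{2},\qquad T_k=2^{k^2}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{A Lower Bound for Block-wise AdaGrad-Diff}\label{sec:lower}

The example has two parts, which interact only through the weights. A \emph{chain} passes the error from each coordinate to the next one, which lies in the next block. A family of \emph{oscillators} raises the weight of a block just after the error has arrived there. Chains of consecutive differences are a classical source of lower bounds \citep{nesterov}. Ours has links of rapidly increasing length.

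All our counterexamples use $\varphi=0$ and $\eta=\varepsilon=1$. This is no restriction on the parameters: if $(x^n)$ is generated for $f$ with $\eta=\varepsilon=1$, then $(\eta x^n)$ is generated for $\eta\varepsilon f(\cdot/\eta)$ with parameters $\eta,\varepsilon$. Coordinates are indexed by $k\ge k_0$, where $k_0$ is a large integer. We will use finitely many numerical inequalities that hold for all large $k$, with constants independent of $k_0$, and we choose $k_0$ so that they all hold.

\subsection{Construction of the Pathological Example}

\paragraph{The chain.}
Let $H_k$ be the convex function with $H_k(0)=0$ and $H_k'(t)=\min\{k^2t_+,1\}$, so that $(t-k^{-2})_+\le H_k(t)\le t_+$. Given $\alpha_0\in[0,1[$, $\tau\in\{0,1\}$ and lengths $R_k\ge2^k$, set $\Delta_k=T_k^{-\alpha_0}$ and
\[
\phi_k(t)=\Delta_k\Big[\Big(1+\frac1k\Big)H_k(t)+\frac{\tau}{k^3}H_k\Big(t-\frac12\Big)\Big].
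\]
The value $\tau=1$ is needed only in Appendix~\ref{app:three}. For $z=(z_k)_{k\ge k_0}\in\ell^2$, define
\[
u_k=z_k/R_k,\qquad \Phi(z)=\sum_{k\ge k_0}\phi_k(u_k-u_{k+1}).
\]
The derivative $\phi_k'$ vanishes on $]-\infty,0]$, takes values in $[0,2\Delta_k]$ and is $2k^2$-Lipschitz. The linear form $z\mapsto u_k-u_{k+1}$ has norm at most $2^{1-k}$. Hence $\Phi$ is convex and $1$-smooth, $\norm{\nabla\Phi}\le2^{3-k_0}$, and $\min\Phi=\Phi(0)=0$. By telescoping,
\begin{equation}\label{eq:minorant}
(\forall\,J>k_0)\qquad
\Phi(z)\ge\Delta_J\sum_{k_0\le k<J}H_k(u_k-u_{k+1})\ge\Delta_J\big(u_{k_0}-u_J-\tfrac18\big).
\end{equation}
We start from $u^0=(1,0,0,\dots)$ and take steps $z_k^{n+1}=z_k^n-\partial_k\Phi(z^n)/\omega_k^n$, for the moment with arbitrary $\omega_k^n\ge1$. With $\phi_{k_0-1}:=0$, this means
\begin{equation}\label{eq:chain}
u_k^{n+1}=u_k^n+\gamma_k^n\big[\phi_{k-1}'(u_{k-1}^n-u_k^n)-\phi_k'(u_k^n-u_{k+1}^n)\big],
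\qquad \gamma_k^n:=\frac1{R_k^2\omega_k^n}\le4^{-k}.
\end{equation}
We write $\Gamma_k(n_1,n_2)=\sum_{n_1\le m<n_2}\gamma_k^m$.

\begin{lemma}[The Chain]\label{lem:chain}
The following hold for all $k\ge k_0$ and $n_1\le n_2$.
\begin{enumerate}
\item\label{ch:order} $1\ge u_k^n\ge u_{k+1}^n\ge0$ for every $n$.
\item\label{ch:speed} $-2\Delta_k\Gamma_k(n_1,n_2)\le u_k^{n_2}-u_k^{n_1}\le2\Delta_{k-1}\Gamma_k(n_1,n_2)$.
\item\label{ch:rise} If $k>k_0$, $u_{k-1}^m\ge\ell$ for $n_1\le m<n_2$, and $\Delta_{k-1}\Gamma_k(n_1,n_2)>k^2$, then $u_k^{n_2}\ge\ell-3k^{-2}$.
\item\label{ch:energy} $\sum_n\sum_j(\partial_j\Phi(z^n))^2/\omega_j^n\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{ch:order}: If $t=u_k^n-u_{k+1}^n\ge0$, then
\[
u_k^{n+1}-u_{k+1}^{n+1}\ge t-(\gamma_k^n+\gamma_{k+1}^n)\phi_k'(t)\ge(1-4k^24^{-k})t\ge0.
\]
Moreover, $u_{k_0}^n$ is nonincreasing in $n$, and $u_k^n\to0$ as $k\to\infty$.

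\ref{ch:speed}: This follows from \eqref{eq:chain} and $0\le\phi_j'\le2\Delta_j$.

\ref{ch:rise}: Let $n_1\le m<n_2$. If $u_k^m<\ell-2k^{-2}$, then $u_{k-1}^m-u_k^m\ge(k-1)^{-2}$, and so
\[
u_k^{m+1}-u_k^m\ge\gamma_k^m\Delta_{k-1}\Big(\frac1{k-1}-\frac1k-\frac1{k^3}\Big)\ge\frac{\gamma_k^m\Delta_{k-1}}{k^2}.
\]
Since $u_k$ stays in $[0,1]$, this cannot happen for all such $m$. Let $m<n_2$ be the last index with $u_k^m\ge\ell-2k^{-2}$. Then $u_k^{n_2}\ge u_k^{m+1}\ge\ell-2k^{-2}-2\cdot4^{-k}\ge\ell-3k^{-2}$.

\ref{ch:energy}: Since $\Phi$ is $1$-smooth and $\omega_j^n\ge1$, the descent lemma bounds the sum by $2\Phi(z^0)\le4$.
\end{proof}

\paragraph{The oscillators.}
Let $\nu\in\left]0,1\right[$ and $d\ge2$. Take $\tau=0$ and $\alpha_0\ge0$ such that
\begin{equation}\label{eq:alpha0}
1-d\beta<\alpha_0<1-\beta,
\end{equation}
and set
\[
R_{k_0}^2=T_{k_0+2},\qquad R_k^2=k^4\Delta_kT_{k+1}^{1-\beta}\quad(k>k_0),\qquad
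\lambda_k=T_{k+1}^\beta/k\quad(k\ge k_0-d).
\]
The second inequality in \eqref{eq:alpha0} gives $R_k\ge2^k$. The sequence $(\lambda_k)$ is increasing, and we may assume $\lambda_{k_0-d}\ge26$. Let $h_k$ be the even convex function with $h_k(0)=0$ and
\[
(\forall\,t\ge0)\qquad h_k'(t)=\min\{\lambda_kt,\ t^\nu/k,\ 1/k\}.
\]
The objective, defined on $X=\ell^2\times\ell^2$, and the initial value of $y$ are
\begin{equation}\label{eq:example}
f(z,y)=\Phi(z)+\sum_{k\ge k_0}h_k(y_k),\qquad y_k^0=2^{-T_k}.
\end{equation}
The coordinates $z_k$ and $y_k$ belong to the block $i\equiv k\pmod d$.

The function $h_k'$ is odd, and it is concave and nondecreasing on $\R_+$. Therefore $|h_k'(t)-h_k'(t')|\le2|t-t'|^\nu/k$. Since $\sum k^{-2}<\infty$ and $\nabla\Phi$ is bounded and Lipschitz, $f$ is convex and $\nu$-H\"older-smooth, with $\min f=f(0)=0$. Moreover, $\norm{\nabla f}\le\vartheta$, where $\vartheta\to0$ as $k_0\to\infty$.

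\subsection{The Growth of the Weights and the Lower Bound}

We run AdaGrad-Diff, or block-wise AdaGrad, on \eqref{eq:example}. From now on $\omega_k^n$ is the weight at time $n$ of the block containing $z_k$. Then $1\le\omega_k^0\le1+\vartheta$ and $0\le\omega_k^{n+1}-\omega_k^n\le2\vartheta\le1$. The tiny value $y_k^0$ acts as a timer. It grows geometrically, and it turns into a sustained oscillation by time $T_k$. The next lemma rules out that the oscillation dies by landing too close to zero.

\begin{lemma}\label{lem:osc}
Let $\nu\in\left]0,1\right[$. There exist $\bar a,c_0\in\left]0,1\right[$ and $\varrho>1$ such that, for all $a\in\left]0,\bar a\right]$, $\mu\in[5,+\infty]$ and $s\in[1/2,\varrho]$,
\[
\min\{2a,c_0\}\le s\big(\min\{\mu a,a^\nu\}-a\big)\le\bar a.
\]
\end{lemma}

\begin{proof}
The upper bound holds with $\bar a^2=\max_{[0,1]}(a^\nu-a)$ and $\varrho=1/\bar a$. For the lower bound, $\mu a-a\ge4a$ always, and $a^\nu-a\ge4a$ for $a\le5^{-1/(1-\nu)}$. On the rest of $]0,\bar a]$, $a^\nu-a$ is bounded away from zero.
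\end{proof}

\begin{lemma}[The Weights]\label{lem:weights}
Let $k\ge k_0$ and $S_k=\lfloor T_k/k^3\rfloor$. For some $c>0$ depending only on $\nu$,
\begin{enumerate}
\item\label{w:low} $\omega_k^n\ge c\lambda_k\min\big\{1,\sqrt{(n-T_k)/T_{k+1}}\big\}$ for every $n\ge T_k$;
\item\label{w:up} $\omega_k^n\le2\lambda_{k-d}$ for every $n\le S_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{w:low}: We may suppose $\omega_k^n\le\lambda_k/5$. Set $\sigma_m=(k\omega_k^m)^{-1/(1-\nu)}\le1$ and $a_m=|y_k^m|/\sigma_m$. Then
\[
2^{-T_k}\le a_0\le2^{-T_k}(2k)^{\frac1{1-\nu}}\le\bar a,\qquad
1\le\sigma_m/\sigma_{m+1}\le(1+2\vartheta)^{\frac1{1-\nu}}\le\varrho.
\]
Let $m\le n$ and $\mu_m=\lambda_k/\omega_k^m\ge5$. If $0<a_m\le\bar a$, the step taken by $y_k$ has length $\sigma_m\min\{\mu_ma_m,a_m^\nu\}>|y_k^m|$. So $y_k$ changes sign, and
\[
a_{m+1}=\frac{\sigma_m}{\sigma_{m+1}}\big(\min\{\mu_ma_m,a_m^\nu\}-a_m\big).
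\]
By Lemma~\ref{lem:osc} and induction, $\min\{2^ma_0,c_0\}\le a_m\le\bar a$ for all $m\le n$. Hence, for $T_k<m\le n$,
\[
|h_k'(y_k^m)-h_k'(y_k^{m-1})|\ge|h_k'(y_k^m)|\ge c_0\,\omega_k^m\sigma_m\ge c_0\lambda_k(k\lambda_k)^{-\frac1{1-\nu}}=c_0\lambda_kT_{k+1}^{-1/2}.
\]
Here we used that $\omega\mapsto\omega(k\omega)^{-1/(1-\nu)}$ is decreasing. Summing the squares gives the claim.

\ref{w:up}: Let $i$ be the block of $z_k$, and suppose $n\le S_k$ and $\omega_k^n>\lambda_{k-d}$. Let $m_0$ be the first index with $\omega_k^{m_0}\ge\lambda_{k-d}$, so that $\omega_k^{m_0}\le\lambda_{k-d}+1$. We split $\sum_{m=m_0}^n\norm{g_i^m}^2$ into three parts.

The chain contributes at most $4\omega_k^n$, by Lemma~\ref{lem:chain}\ref{ch:energy}.

For the oscillators with $j\ge k$ we use $|y_j^{m+1}|\le\lambda_j|y_j^m|$ and $\lambda_j^2\le T_{j+1}$. For $m\le n\le S_j$ these give $h_j'(y_j^m)^2\le2^{(j+1)^2(S_j+1)-2T_j}\le2^{-T_j}$. Their total contribution is at most $\sum_j(S_j+1)2^{-T_j}\le1$.

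The other oscillators of the block have $j\le k-d$. They are $\lambda_{k-d}$-smooth, and from time $m_0$ on their stepsize is at most $1/\lambda_{k-d}$. Also $|y_j^m|\le1/j$ for all $m$, because $|y_j^{m+1}|\le\max\{|y_j^m|,1/j\}$. The descent lemma yields $\sum_{m\ge m_0}h_j'(y_j^m)^2/\omega_k^m\le2h_j(y_j^{m_0})\le2j^{-2}$. So they contribute at most $\omega_k^n$.

Thus $\sum_{m=m_0}^n\norm{g_i^m}^2\le6\omega_k^n$. For either accumulation rule, it follows that $(\omega_k^n-1)^2\le\lambda_{k-d}^2+24\omega_k^n$. Therefore $\omega_k^n\le\lambda_{k-d}+26\le2\lambda_{k-d}$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d\ge1$, $\nu\in[0,1[$ and $\eta,\varepsilon>0$, and let $\alpha\ge0$ satisfy
\[
\alpha>1-\frac{d(1-\nu)}2.
\]
There exist a separable Hilbert space with $d$ blocks, a convex Lipschitz-continuous function $f$ on it with $\min f=0$, which is $\nu$-H\"older-smooth if $\nu>0$, a point $x^0$ and a constant $\kappa>0$ such that the iterates of AdaGrad-Diff with $\varphi=0$ and exact gradients satisfy
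\[
(\forall\,n\ge1)\big(\forall\,x\in\conv\{x^0,\dots,x^n\}\big)\qquad f(x)\ge\kappa\,n^{-\alpha}.
\]
The same holds for block-wise AdaGrad. In particular, one can take $\alpha=0$ when $d(1-\nu)>2$.
\end{theorem}

\begin{proof}
The case $\nu=0$ follows from the case of a small $\nu>0$, so let $\nu>0$. Suppose first that $d\ge2$. We use \eqref{eq:example}, with $\alpha_0=0$ if $\alpha=0$, and with $\alpha_0\in\left]0,\alpha\right[$ satisfying \eqref{eq:alpha0} otherwise.

\textbf{Step 1}. Set $\ell_k=7/8+4/k$, so that $\ell_{k-1}-\ell_k\ge4k^{-2}$. We prove by induction on $k$ that
\begin{equation}\label{eq:relay}
u_k^n\ge\ell_k\qquad\text{for }T_k\le n\le T_{k+1}.
\end{equation}
For $k=k_0$, Lemma~\ref{lem:chain}\ref{ch:speed} gives $u_{k_0}^n\ge1-2T_{k_0+1}/T_{k_0+2}\ge\ell_{k_0}$ for all $n\le T_{k_0+1}$. Let $k>k_0$. By Lemma~\ref{lem:weights}\ref{w:up},
\[
\Delta_{k-1}\Gamma_k(T_{k-1},T_k)\ge\frac{\Delta_{k-1}(S_k-T_{k-1})}{2\lambda_{k-d}R_k^2}
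\ge\frac1{4k^7}\,\frac{\Delta_{k-1}}{\Delta_k}\,\frac{T_k}{T_{k+1}}\Big(\frac{T_{k+1}}{T_{k+1-d}}\Big)^{\beta}
\ge\frac{c}{k^7}\,4^{k(\alpha_0-1+d\beta)}.
\]
This exceeds $k^2$ by the first inequality in \eqref{eq:alpha0}. Lemma~\ref{lem:chain}\ref{ch:rise} then gives $u_k^{T_k}\ge\ell_{k-1}-3k^{-2}$. On the other hand, by Lemma~\ref{lem:weights}\ref{w:low},
\[
2\Delta_k\Gamma_k(T_k,T_{k+1})\le\frac{2\Delta_k}{R_k^2}\Big(1+\frac{CT_{k+1}}{\lambda_k}\Big)\le\frac C{k^3}\le\frac1{k^2}.
\]
Now \eqref{eq:relay} follows from Lemma~\ref{lem:chain}\ref{ch:speed}.

\textbf{Step 2}. By Step 1 and Lemma~\ref{lem:chain}\ref{ch:order}, $u_{k_0}^n\ge7/8$ for all $n$. This inequality passes to convex combinations. If $\alpha=0$, letting $J\to\infty$ in \eqref{eq:minorant} gives $f\ge3/4$ on the convex hull of the iterates, as required.

\textbf{Step 3}. Let $T_l\le m<T_{l+1}$ with $l\ge k_0+d$. Each block contains an index in $\{l-d,\dots,l-1\}$, so Lemma~\ref{lem:weights}\ref{w:low} gives $w_i^m\ge c\lambda_{l-d}=m^{\beta-o(1)}$. Consequently, for every block $i$,
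\begin{equation}\label{eq:time}
\sum_{m<n}1/w_i^m\le n^{1-\beta+o(1)}.
\end{equation}

\textbf{Step 4}. Let $\alpha>0$. Fix $\theta>0$ with $\alpha_0(1+\theta)<\alpha$, and let $J$ be the least integer with $T_J\ge n^{1+\theta}$. Then $T_J=n^{1+\theta+o(1)}$ and $\Delta_{J-1}/\Delta_J\le4^J=n^{o(1)}$. By Lemma~\ref{lem:chain}\ref{ch:speed} and \eqref{eq:time}, for large $n$,
\[
\max_{m\le n}u_J^m\le n^{1-\beta+o(1)}\,T_{J+1}^{-(1-\beta)}\le1/4.
\]
Hence \eqref{eq:minorant} gives $f\ge\Delta_J/2\ge n^{-\alpha}$ on $\conv\{x^0,\dots,x^n\}$ for large $n$. These sets increase with $n$, so a suitable $\kappa$ covers the remaining values of $n$.

\textbf{Step 5}. For $d=1$ we keep the oscillators and replace the chain by the flat function of \citet[Section~2]{bsp}. Namely, let $2<p<k_0$, let $\Phi\colon\R\to\R$ be even with $\Phi(0)=0$ and $\Phi'(z)=\min\{z^{p-1},1\}/k_0$ for $z\ge0$, and let $z^0=1$. The proof of Lemma~\ref{lem:weights}\ref{w:low} involves $\Phi$ only through $\norm{\nabla f}\le\vartheta$, so \eqref{eq:time} still holds. We have $z^{n+1}=(1-t_n)z^n$ with $t_n=(z^n)^{p-2}/(k_0w_1^n)\in\left]0,1/2\right]$. Hence $(z^{n+1})^{2-p}\le(z^n)^{2-p}+C/w_1^n$, and on $\conv\{x^0,\dots,x^n\}$,
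\[
f\ge\Phi(z^n)\ge n^{-(1-\beta)p/(p-2)-o(1)}.
\]
Since $\alpha>1-\beta$, it suffices to take $p$ large.
\end{proof}

\begin{remark}[Finite dimension]
Let $d\ge2$, delete the coordinates with index above $K$, and put $u_{K+1}=0$. Lemmas~\ref{lem:chain} and~\ref{lem:weights} and Step~1 remain valid for $k\le K$. For $n=T_{K+1}$, \eqref{eq:minorant} with $J=K+1$ gives $f\ge\frac34n^{-\alpha_0}$ on $\conv\{x^0,\dots,x^n\}$. The regularity constants and $\norm{x^0}$ are bounded independently of $K$. So, for such a horizon, the lower bound is already attained in dimension at most $2\sqrt{\log_2n}$.
\end{remark}

\section{AdaGrad-Diff and its Convergence without Bounded Iterates}\label{sec:main}

We return to problem \eqref{eq:problem} and scheme \eqref{eq:scheme}, with arbitrary $\eta,\varepsilon>0$ and $x^0\in X$.

\begin{assumption}\label{ass:basic}
$X$ is the direct sum of $d$ real Hilbert spaces, $f\colon X\to\R$ is convex, $\varphi\in\Gamma_0(X)$, and $F$ attains its minimum $F_\star$.
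\end{assumption}

\begin{assumption}\label{ass:holder}
Either $\nu=0$ and $f$ is $L$-Lipschitz-continuous, or $\nu\in\left]0,1\right]$ and $f$ is differentiable with $\norm{\nabla f(x)-\nabla f(x')}\le L\norm{x-x'}^\nu$ for all $x,x'\in X$.
\end{assumption}

We call the oracle \emph{deterministic} if $g^n\in\partial f(x^n)$ for all $n$. In the stochastic case we use the following condition.

\begin{assumption}[Interpolation]\label{ass:interp}
$X$ is separable and $g^n=\hat g(x^n,\zeta_n)$, where $\hat g$ is measurable and the $\zeta_n$ are independent copies of a random variable $\zeta$. There is $\LL\ge0$ such that
\[
(\forall\,x\in X)\qquad\EE[\hat g(x,\zeta)]=\nabla f(x),\qquad
\EE\norm{\hat g(x,\zeta)-\nabla f(x)}^2\le\LL\,(F(x)-F_\star).
\]
\end{assumption}

\begin{remark}
The interpolation condition of \citet{bsp} for $\nu=1$ has the Bregman distance $f(x)-f(x^\star)-\ip{\nabla f(x^\star)}{x-x^\star}$ in place of $F(x)-F_\star$. Since $-\nabla f(x^\star)\in\partial\varphi(x^\star)$, this distance is at most $F(x)-F_\star$. So their variance bound implies ours.
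\end{remark}

We write $G_n=F(x^n)-F_\star$ and $\bar x^n=n^{-1}\sum_{k=1}^nx^k$.

\begin{theorem}[Deterministic Case]\label{thm:upper}
Let Assumptions~\ref{ass:basic} and~\ref{ass:holder} hold with $\nu\in[0,1[$, and let the oracle be deterministic. Then
\[
F(\bar x^n)-F_\star\le\frac1n\sum_{k=1}^nG_k=\OO\big(n^{\frac{d(1-\nu)}2-1}\log n\big).
\]
Moreover, if $d(1-\nu)\le2$, then $\liminf_nG_n=0$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our first main result.

\begin{corollary}[Exact Exponent]\label{cor:exact}
Fix $d\ge1$, $\nu\in[0,1[$ and $\eta,\varepsilon>0$. Consider all problems satisfying Assumptions~\ref{ass:basic} and~\ref{ass:holder}, with a deterministic oracle and any starting point. The supremum of the $\alpha\ge0$ such that $\min_{1\le k\le n}G_k=\OO(n^{-\alpha})$ on each of them equals
\[
\max\Big\{0,\ 1-\frac{d(1-\nu)}2\Big\}.
\]
Moreover, $\inf_nF(x^n)=F_\star$ on each of them if and only if $d(1-\nu)\le2$.
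\end{corollary}

For instance, if $\nu=1/2$, the exponents for $d=1,2,3$ are $3/4$, $1/2$ and $1/4$. With four blocks the optimal value is approached, but at no polynomial rate, and with five it may not be approached at all. We turn to the iterates.

\begin{theorem}[Escape in the Plane]\label{thm:plane}
Let $\nu\in\left]0,1\right[$ and $\eta,\varepsilon>0$. There exist a convex, Lipschitz-continuous and $\nu$-H\"older-smooth function $f\colon\R^2\to\R$ with a minimizer, and a point $x^0$, such that deterministic AdaGrad-Diff with $\varphi=0$ satisfies $\norm{x^n}\to+\infty$, both for $d=1$ and for $d=2$.
\end{theorem}

Thus the hypothesis $\nu=1$ in the weak convergence theorem of \citet{bsp} cannot be relaxed. Our second main result shows that determinism can be relaxed to interpolation exactly when $d\le2$.

\begin{theorem}[Interpolation Case]\label{thm:interp}
Let $\eta,\varepsilon>0$.
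\begin{enumerate}
\item\label{int:pos} Let $d\le2$, and let Assumptions~\ref{ass:basic}, \ref{ass:holder} with $\nu=1$, and~\ref{ass:interp} hold. Then, almost surely,
\[
\sum_{n\ge1}\norm{g^n-g^{n-1}}^2<+\infty,\qquad\sum_{n\ge1}G_n<+\infty,
\]
and $(x^n)$ converges weakly to a point of $\argmin F$. In particular, $F(\bar x^n)-F_\star=\OO(1/n)$ almost surely, with a random constant.

\item\label{int:neg} Let $d\ge3$ and $\delta>0$. There is a problem satisfying the same assumptions, with $\varphi=0$, $f=\EE[f_\zeta]$ and $\hat g(\cdot,\zeta)=\nabla f_\zeta$, where the $f_\zeta$ are convex, uniformly Lipschitz-continuous and uniformly smooth, and have a common minimizer, for which the following holds with probability at least $1-\delta$:
\[
\sum_{n\ge1}\norm{g^n-g^{n-1}}^2=+\infty,\qquad\norm{x^n}\to+\infty,\qquad
\inf_{\conv\{x^n\,:\,n\in\N\}}F\ge F_\star+\tfrac34\eta\varepsilon.
\]
The same is true for block-wise AdaGrad.
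\end{enumerate}
\end{theorem}

The deterministic loss can be avoided by attaching each increment of the metric to $x^0$. This is the stabilization of \citet{fang}, which was combined with difference-based stepsizes by \citet{hsieh} and \citet{en}. We record what it gives here.

\begin{proposition}[Anchoring]\label{prop:anchor}
Let Assumptions~\ref{ass:basic} and~\ref{ass:holder} hold with $\nu\in[0,1]$, and let the oracle be deterministic. Keep the weights in \eqref{eq:scheme}, set $W_{-1}=\varepsilon\,\mathrm{Id}$, and use the update
\[
x^{n+1}=\prox_{\eta\varphi}^{W_n}\big(x^0+W_n^{-1}W_{n-1}(x^n-x^0)-\eta W_n^{-1}g^n\big).
\]
Then $F(\bar x^n)-F_\star=\OO(n^{-(1+\nu)/2})$ for every $d$.
\end{proposition}

\section{Convergence Analysis}\label{sec:analysis}

Assumptions~\ref{ass:basic} and~\ref{ass:holder} are in force, and $x^\star\in\argmin F$. Let $\bar g^n\in\partial f(x^n)$ be $g^n$ in the deterministic case and $\nabla f(x^n)$ in the stochastic case. Set $e^n=g^n-\bar g^n$ and
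\begin{gather*}
P_n=\prod_{i=1}^dw_i^n,\qquad V_n=\sum_{k=0}^n\norm{g^k-g^{k-1}}^2,\\
D_n=f(x^n)-f(x^{n+1})-\ip{\bar g^{n+1}}{x^n-x^{n+1}}\ge0.
\end{gather*}
We will repeatedly use that
\begin{equation}\label{eq:product}
w_i^n/P_n\ \text{is nonincreasing in }n,\qquad P_n\le(\varepsilon+\sqrt{V_n})^d,
\end{equation}
and that
\begin{equation}\label{eq:increment}
\norm{g_i^n-g_i^{n-1}}^2=(w_i^n-\varepsilon)^2-(w_i^{n-1}-\varepsilon)^2\le2w_i^n(w_i^n-w_i^{n-1}).
\end{equation}
For $\nu>0$ we also use the standard inequality (see \citealp[Section~3.5]{zalinescu})
\begin{equation}\label{eq:coco}
f(x)-f(x')-\ip{\nabla f(x')}{x-x'}\ge\frac{\nu}{1+\nu}L^{-1/\nu}\norm{\nabla f(x)-\nabla f(x')}^{1+1/\nu}.
\end{equation}
Our starting point is a pathwise form of the basic inequality of \citet{bsp}.

\begin{lemma}[The Basic Inequality]\label{lem:basic}
For every $n\in\N$ and $x\in\operatorname{dom}\varphi$,
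\begin{multline*}
2\eta\big(F(x^{n+1})-F(x)\big)\le\norm{x^n-x}_{W_n}^2-\norm{x^{n+1}-x}_{W_n}^2\\
+\eta^2\norm{\bar g^{n+1}-g^n}_{W_n^{-1}}^2-2\eta D_n-2\eta\ip{e^n}{x^n-x}.
\end{multline*}
\end{lemma}

\begin{proof}
The inclusion $\eta^{-1}W_n(x^n-x^{n+1})-g^n\in\partial\varphi(x^{n+1})$ gives
\[
2\eta\big(\varphi(x^{n+1})-\varphi(x)+\ip{g^n}{x^{n+1}-x}\big)\le\norm{x^n-x}_{W_n}^2-\norm{x^{n+1}-x}_{W_n}^2-\norm{x^{n+1}-x^n}_{W_n}^2.
\]
By the convexity of $f$ and the definition of $D_n$,
\begin{equation}\label{eq:fpart}
f(x^{n+1})-f(x)-\ip{g^n}{x^{n+1}-x}\le\ip{\bar g^{n+1}-g^n}{x^{n+1}-x^n}-D_n-\ip{e^n}{x^n-x}.
\end{equation}
Multiply \eqref{eq:fpart} by $2\eta$, add the two inequalities, and apply Young's inequality.
\end{proof}

\subsection{Convergence rate in the deterministic setting}

Set $\delta_n=\norm{g^{n+1}-g^n}$. The next lemma does not use the update rule.

\begin{lemma}\label{lem:errors}
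Let $\nu\in[0,1[$ and let the oracle be deterministic. There is $M>0$ such that, with $\rho_n=\eta^2\norm{g^{n+1}-g^n}_{W_n^{-1}}^2\mathbf 1_{\{\delta_n\le M\}}$, the following hold.
\begin{enumerate}
\item\label{er:large} If $\delta_n>M$, then $\eta^2\delta_n^2/\varepsilon\le\eta D_n$.
\item\label{er:small} $\sum_{k<n}\rho_k\le C\sqrt{V_n}$, $\ \rho_n/P_n\le C\log(P_{n+1}/P_n)$, and $\rho_n\to0$.
\item\label{er:growth} If $\sum_{k<n}D_k=\OO(1+\sqrt{V_n})$, then $V_n=\OO(n^{1-\nu})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\nu=0$, then \ref{er:large} and \ref{er:growth} are trivial with $M=2L$. If $\nu>0$, \eqref{eq:coco} gives $D_n\ge c\delta_n^p$ with $p=1+1/\nu>2$, which proves \ref{er:large}. For \ref{er:growth}, put $U=\sum_{k<n}\delta_k^2=V_n-V_0$. H\"older's inequality gives $n^{1-p/2}U^{p/2}\le C(1+\sqrt U)$. Hence $U\le1$ or $U\le Cn^{(p-2)/(p-1)}=Cn^{1-\nu}$.

\ref{er:small}: If $\delta_n\le M$, then $w_i^{n+1}\le(1+M/\varepsilon)w_i^n$. So \eqref{eq:increment} yields $\rho_n\le C\sum_i(w_i^{n+1}-w_i^n)$, and the first claim follows. Since $P_n\ge\varepsilon^{d-1}w_i^n$, we also get $\rho_n/P_n\le C\sum_i(1-w_i^n/w_i^{n+1})$, which gives the second. Finally, for each $i$, either $w_i^n\to\infty$ or $g_i^{n+1}-g_i^n\to0$. In both cases the contribution of block $i$ to $\rho_n$ tends to zero.
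\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:basic} and Lemma~\ref{lem:errors}\ref{er:large},
\begin{equation}\label{eq:det}
2\eta\big(F(x^{n+1})-F(x)\big)+\eta D_n\le\norm{x^n-x}_{W_n}^2-\norm{x^{n+1}-x}_{W_n}^2+\rho_n.
\end{equation}
Taking $x=x^n$ for $n\ge1$ and summing shows that the hypothesis of Lemma~\ref{lem:errors}\ref{er:growth} holds. We thus recover the bound $V_n=\OO(n^{1-\nu})$ of \citet{bsp}, and so $P_n=\OO(n^{d\beta})$.

Now take $x=x^\star$ and set $E_n=\norm{x^n-x^\star}_{W_n}^2/P_n$. By \eqref{eq:product} and \eqref{eq:det},
\begin{equation}\label{eq:energy}
E_{n+1}+\frac{2\eta G_{n+1}}{P_n}\le E_n+\frac{\rho_n}{P_n}.
\end{equation}
Summing, and using Lemma~\ref{lem:errors}\ref{er:small} and the monotonicity of $(P_n)$, we obtain
\[
2\eta\sum_{k=1}^nG_k\le P_n\big(E_0+C\log(P_n/P_0)\big)=\OO(n^{d\beta}\log n).
\]
Together with the convexity of $F$, this is the first claim. If $\liminf G_n>0$, then \eqref{eq:energy} and $\rho_n\to0$ imply $\sum_n1/P_n<\infty$. This is impossible when $d\beta\le1$, because then $P_n=\OO(n)$.
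\end{proof}

\subsection{Convergence of the iterates under interpolation}

Let $\nu=1$ and let Assumption~\ref{ass:interp} hold. Set $\mathcal F_n=\sigma(\zeta_0,\dots,\zeta_{n-1})$, and let $\EE_n$ be the expectation given $\mathcal F_n$. We use three classical results.

\begin{fact}\label{fact}
\leavevmode
\begin{enumerate}
\item\label{f:rs} {\rm\citep{robbins}} Let $Z_n,\chi_n,a_n,t_n$ be finite nonnegative $\mathcal F_n$-measurable random variables with $\EE_nZ_{n+1}\le(1+\chi_n)Z_n+a_n-t_n$ and $\sum(\chi_n+a_n)<\infty$ almost surely. Then, almost surely, $(Z_n)$ has a finite limit and $\sum t_n<\infty$.
\item\label{f:dini} {\rm(Abel--Dini)} If $a_n\ge0$ and $\sum_na_n/(1+a_0+\dots+a_n)<\infty$, then $\sum_na_n<\infty$.
\item\label{f:opial} {\rm(Opial)} Let $S$ be a nonempty subset of a Hilbert space. If $(\norm{x^n-x})$ converges for every $x\in S$ and all weak sequential cluster points of $(x^n)$ lie in $S$, then $(x^n)$ converges weakly to a point of $S$.
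\end{enumerate}
\end{fact}

There are two difficulties. The metric $W_n$ is correlated with the noise $e^n$. Also, the weight of a block may stay forever too small for the usual stability condition to hold. Both are handled through the ratios $\theta_i^n=w_i^{n-1}/w_i^n\in\left]0,1\right]$. For $n\ge1$, let
\[
s_{n,i}=\EE_n\Big[\frac1{w_i^{n-1}}-\frac1{w_i^n}\Big],\qquad s_n=\sum_{i=1}^ds_{n,i}\le\frac d\varepsilon.
\]
By telescoping, $\EE\sum_ns_n\le d/\varepsilon$, so $\sum_ns_n<\infty$ almost surely. We have $\EE_n[1-\theta_i^n]=w_i^{n-1}s_{n,i}$ and $\EE_ne^n=0$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:bias}
\norm{\EE_n[\theta_i^ne_i^n]}^2=\norm{\EE_n[(1-\theta_i^n)e_i^n]}^2\le w_i^{n-1}s_{n,i}\,\LL G_n.
\end{equation}
Set $b_n=\norm{g^n-\nabla f(x^\star)}^2$ and $m^n=\nabla f(x^n)-g^{n-1}$. By \eqref{eq:coco}, $\norm{\nabla f(x^n)-\nabla f(x^\star)}^2\le2LG_n$. Hence, with $K=2L+\LL$,
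\begin{equation}\label{eq:moments}
\EE_nb_n\le KG_n,\qquad\norm{m^n}^2\le4LG_n+2b_{n-1}.
\end{equation}
The second-order errors are collected in the $\mathcal F_n$-measurable variable
\[
Y_n=\sum_{i=1}^d\frac{\norm{m_i^n}^2+\EE_n\norm{\theta_i^ne_i^n}^2}{w_i^{n-1}}.
\]

\begin{lemma}\label{lem:negligible}
For every $\kappa>0$, $\sum_{n\ge1}\big(Y_n-\kappa(G_n+b_{n-1})\big)_+<\infty$ almost surely.
\end{lemma}

\begin{proof}
Fix an outcome with $\sum s_n<\infty$, and a block $i$. If $w_i^n\to\infty$, then by \eqref{eq:moments} and Assumption~\ref{ass:interp} the $i$-th term of $Y_n$ is at most $o(1)(G_n+b_{n-1})$.

Suppose instead that $(w_i^n)$ is bounded. Write $w=w_i^{n-1}$, $s=s_{n,i}$, $\theta=\theta_i^n$ and $\delta=g_i^n-g_i^{n-1}=m_i^n+e_i^n$. By \eqref{eq:increment}, $\norm{\theta\delta}^2\le2w^2(1-\theta)$ for every value of $\zeta_n$, so $\EE_n\norm{\theta\delta}^2\le2w^3s$. Taking $\EE_n$ in the identity $\theta m_i^n=\theta\delta-\theta e_i^n$ and using \eqref{eq:bias}, we get
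\[
(1-ws)\norm{m_i^n}\le\sqrt{2w^3s}+\sqrt{ws\LL G_n}.
\]
Moreover, $\EE_n\norm{\theta e_i^n}^2\le4w^3s+2\norm{m_i^n}^2$. Along our outcome, $w$ is bounded and $s\to0$. So for large $n$ the $i$-th term of $Y_n$ is at most $Cs_n(1+G_n)$, where $C$ depends on the outcome.

Altogether, $Y_n\le o(1)(G_n+b_{n-1})+Cs_n$ for large $n$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:super}
Let $d\ge1$ be arbitrary and $\kappa=\eta/(2K+2)$. For $n\in\N$, define
\[
U_{n+1}=\norm{x^n-x^\star-\eta W_n^{-1}e^n}_{W_n}^2,\qquad Z_{n+1}=\frac{U_{n+1}+2\kappa b_n}{P_n}.
\]
Then, almost surely, $(Z_n)$ has a finite limit and $\sum_{n\ge0}(G_{n+1}+b_n)/P_n<\infty$.
\end{proposition}

\begin{proof}
Let $n\ge1$, $\xi=x^n-x^\star$ and $N_n=\norm{\xi}_{W_{n-1}}^2$. Lemma~\ref{lem:basic} at step $n-1$ gives
\begin{equation}\label{eq:NU}
N_n\le U_n-2\eta G_n+\eta^2Y_n.
\end{equation}
Since $U_{n+1}$ is a sum of nonnegative terms, one for each block, \eqref{eq:product} yields
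\[
\frac{P_{n-1}}{P_n}U_{n+1}\le\sum_iw_i^{n-1}\Big\lVert\xi_i-\frac{\eta e_i^n}{w_i^n}\Big\rVert^2
=N_n-2\eta\sum_i\ip{\xi_i}{\theta_i^ne_i^n}+\eta^2\sum_i\frac{\norm{\theta_i^ne_i^n}^2}{w_i^{n-1}}.
\]
By \eqref{eq:bias} and the Cauchy--Schwarz inequality, the conditional expectation of the middle term is at most $2\eta\sqrt{\LL G_ns_nN_n}\le\eta G_n+\chi_nN_n$, where $\chi_n=\eta\LL s_n$. Using \eqref{eq:NU} and setting $C_1=\eta^2(2+\eta\LL d/\varepsilon)$, we obtain
\[
P_{n-1}\EE_n\Big[\frac{U_{n+1}}{P_n}\Big]\le(1+\chi_n)N_n+\eta G_n+\eta^2Y_n\le(1+\chi_n)U_n-\eta G_n+C_1Y_n.
\]
Also $P_{n-1}\EE_n[b_n/P_n]\le KG_n$ by \eqref{eq:moments}. Put $a_n=\big(C_1Y_n-\kappa(G_n+b_{n-1})\big)_+$. Since $-\eta+2\kappa K+\kappa=-\kappa$, we conclude that
\[
\EE_nZ_{n+1}\le(1+\chi_n)Z_n+\frac{a_n}{\varepsilon^d}-\kappa\,\frac{G_n+b_{n-1}}{P_{n-1}}.
\]
The sequence $(\chi_n)$ is almost surely summable, and so is $(a_n)$ by Lemma~\ref{lem:negligible}. It remains to apply Fact~\ref{fact}\ref{f:rs}.
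\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interp}\ref{int:pos}]
All statements below hold almost surely. We have $\norm{g^n-g^{n-1}}^2\le2b_n+2b_{n-1}$, so Proposition~\ref{prop:super} gives
\[
\sum_{n\ge1}\frac{V_n-V_{n-1}}{P_n}<\infty.
\]
Since $d\le2$, \eqref{eq:product} gives $P_n\le C(1+V_n)$. This is the only place where $d\le2$ is used. By Fact~\ref{fact}\ref{f:dini}, $(V_n)$ is bounded. Hence $(P_n)$ has a finite positive limit, and $(W_n)$ converges in norm to some $W_\infty\succeq\varepsilon\,\mathrm{Id}$.

Proposition~\ref{prop:super} now gives $\sum(G_n+b_n)<\infty$, and therefore $\norm{e^n}\le\sqrt{b_n}+\sqrt{2LG_n}\to0$. It also shows that $(U_n)$ converges. Thus $(x^n)$ is bounded and $\norm{x^n-x^\star}_{W_\infty}$ converges.

The minimizer $x^\star$ was arbitrary. As in \citet{cp}, we apply this conclusion to a countable dense subset of $\argmin F$. By the triangle inequality, $\norm{x^n-x}_{W_\infty}$ then converges for all $x\in\argmin F$ on a single event of probability one. Since $G_n\to0$ and $F$ is weakly lower semicontinuous, every weak cluster point is a minimizer. We conclude by Fact~\ref{fact}\ref{f:opial}, applied with the norm $\norm{\cdot}_{W_\infty}$. The rate for $\bar x^n$ follows by convexity.
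\end{proof}

\section{Conclusions}

The assumption of bounded iterates hides a polynomial cost of block-wise adaptivity. Each block added to AdaGrad-Diff lowers its worst-case exponent by $(1-\nu)/2$, until the method no longer minimizes. Under interpolation, convergence of the iterates and the $\OO(1/n)$ rate hold almost surely with two blocks, and both can fail with three. In both settings the outcome is decided by the product of the weights.

\textbf{Future work.}
Our lower bounds for $d\ge2$ use blocks whose dimension is infinite, or grows slowly with the horizon. They do not determine the exponent for $d$ one-dimensional blocks. The factor $n^{o(1)}$ left between the upper and lower bounds is also open. Finally, we do not know whether anchoring restores convergence of the iterates under interpolation for every $d$.

\appendix

\section{Proof of Theorem~\ref{thm:interp}\ref{int:neg}}\label{app:three}

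It suffices to treat $d=3$, since further blocks can be left unused. We keep the conventions of Section~\ref{sec:lower} and use its chain with $\alpha_0=0$ and $\tau=1$. Uniformly smooth losses cannot host the oscillators. We replace them by \emph{gates}, which the chain itself opens and closes, and which inject noise while they are open.

\textbf{Step 1: the losses.}
Let $k_0$ be a multiple of $3$, and write $\underline k=3\lfloor k/3\rfloor$. Put $\Lambda_k=(T_{\underline k-3})^{1/2}$ if $k\ge k_0+6$, and $\Lambda_k=1$ otherwise. Set $R_{k_0}^2=T_{k_0+4}$, $A_{k_0}=B_{k_0}=0$ and, for $k>k_0$,
\[
R_k^2=T_k/\Lambda_k,\qquad A_k=\lfloor2^{-k/3}T_k\rfloor,\qquad B_k=\lfloor2^{k/3}T_k\rfloor.
\]
Then $R_k\ge2^k$ and $2B_k<A_{k+1}$. Choose integers $M_k$ with $\sum_kB_{k+1}^2/M_k\le\delta$. Let $\zeta=(\zeta(k))_{k\ge k_0}$ have independent components, with $\zeta(k)$ uniform on $\{1,\dots,M_k\}$. For square-summable $z=(z_k)$ and $y=(y_{k,l})_{k\ge k_0,\,1\le l\le M_k}$, define
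\[
f_\zeta(z,y)=\sum_{k\ge k_0}\Big[\Big(1+\frac1k\Big)H_k(u_k-u_{k+1})+\frac1{k^3}H_k\Big(u_k-u_{k+1}-\frac12+y_{k,\zeta(k)}\Big)\Big].
\]
The second term in the bracket is the $k$-th gate. Modulo $3$, its variables $y_{k,l}$ lie in block $\lfloor k/3\rfloor$, while $z_k$ lies in block $\lfloor k/3\rfloor+1$. We start from $u^0=(1,0,\dots)$ and $y^0=0$.

Each $f_\zeta$ is convex and nonnegative, and vanishes at $0$. The linear map $(z,y)\mapsto(u_k-u_{k+1}+y_{k,\zeta(k)})_k$ into $\ell^2$ has norm at most $2$, and $k^{-3}H_k'$ is $(1/k)$-Lipschitz and bounded by $k^{-3}$. So $f_\zeta$ is $2$-smooth and $1$-Lipschitz. It follows that $\norm{\nabla f_\zeta}^2\le4f_\zeta$, and Assumption~\ref{ass:interp} holds with $\LL=4$.

\textbf{Step 2: a deterministic model.}
Consider the recursion \eqref{eq:chain}, and set
\[
q_k^n=k^{-3}H_k'\big(u_k^n-u_{k+1}^n-\tfrac12\big).
\]
Let $\omega_k^n$ be the weight of the block of $z_k$, where the weights $w_i^n\ge1$ are defined by
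\begin{equation}\label{eq:model}
(w_i^n-1)^2=\sum_{m=0}^n\Big(\norm{\nabla_i\Phi(z^m)-\nabla_i\Phi(z^{m-1})}^2+\sum_{j\in I_i}\big[(q_j^m)^2+(q_j^{m-1})^2\big]\Big).
\end{equation}
Here $I_i$ is the set of gates in block $i$, and terms with time index $-1$ are zero. For AdaGrad, omit all terms with index $m-1$. Let $Q_i^n=\sum_{m\le n}\sum_{j\in I_i}(q_j^m)^2$. Lemma~\ref{lem:chain}\ref{ch:energy} gives $Q_i^n\le(w_i^n-1)^2\le16w_i^n+2Q_i^n$, so
\begin{equation}\label{eq:wQ}
\sqrt{Q_i^n}\le w_i^n\le C\big(1+\sqrt{Q_i^n}\big).
\end{equation}
We claim that, for all $k$ and $n$,
\begin{equation}\label{eq:pattern}
q_k^n=0\ \text{ if }n<A_k\text{ or }n\ge B_{k+1},\qquad
q_k^n=k^{-3}\ \text{ if }B_k\le n\le A_{k+1}.
\end{equation}
We argue by strong induction. In Steps 3 and 4 we assume \eqref{eq:pattern} for all $n<N$, and we prove it for $n=N$.

\textbf{Step 3: the weights.}
For $k>k_0$ and $n<N$ we have
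\begin{align}
\omega_k^n&\le C2^{k/6}\Lambda_k&&\text{if }n\le B_k,\label{eq:a}\\
\omega_k^n&\ge ck^{-3}2^{-k/6}\Lambda_k&&\text{if }n\ge A_{k-1},\label{eq:b}\\
\omega_k^n&\ge ck^{-3}2^{-k/3}\sqrt{n-B_{k+1}+1}&&\text{if }k=\underline k+2\text{ and }B_{k+1}\le n<B_{k+4}.\label{eq:c}
\end{align}
To see this, note that the block $i$ of $z_k$ contains exactly the gates $\underline k+3,\underline k+4,\underline k+5$ and their translates by multiples of $9$. Up to time $B_k$, only those with index at most $\underline k-4$ have contributed to $Q_i^n$. If $k<k_0+6$ there are none, and otherwise $Q_i^n\le B_{\underline k-3}$. With \eqref{eq:wQ}, this gives \eqref{eq:a}.

Inequality \eqref{eq:b} is trivial if $k<k_0+6$. Otherwise, by time $A_{k-1}$ the gate $\underline k-4$ has been fully open for at least $A_{\underline k-3}/2$ steps, and \eqref{eq:b} follows from \eqref{eq:wQ}.

For \eqref{eq:c}, the gates $j=k+1,k+2,k+3$ lie in block $i$. Each interval $[B_j,B_{j+1}[$ begins with the stretch $[B_j,A_{j+1}]$, on which gate $j$ is fully open, and this stretch is a fraction at least $c2^{-2k/3}$ of the interval. Hence $Q_i^n\ge ck^{-6}2^{-2k/3}(n-B_{k+1}+1)$.

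\textbf{Step 4: the chain.}
All times in this step are at most $N$, so only weights covered by Step~3 are involved. We first show that
\begin{equation}\label{eq:early}
u_k^n\le\sum_{j=k_0+1}^kj^{-2}\le\frac14\qquad\text{for }k>k_0\text{ and }n\le A_k.
\end{equation}
Up to time $A_{k-1}$, $u_k^n$ is at most the same sum without its last term. This follows by induction on $k$ from Lemma~\ref{lem:chain}\ref{ch:order}, starting from $u_{k_0+1}^0=0$. Between times $A_{k-1}$ and $A_k$, \eqref{eq:b} and Lemma~\ref{lem:chain}\ref{ch:speed} bound the increase of $u_k$ by $Ck^32^{k/6}A_k/T_k\le k^{-2}$. This proves \eqref{eq:early}.

Next let $\ell_k=7/8+4/k$. Put $k^+=k+4$ if $k=\underline k+2$, and $k^+=\underline k+3$ otherwise. We show by induction on $k$ that
\begin{equation}\label{eq:late}
u_k^n\ge\ell_k\qquad\text{for }B_k\le n\le B_{k^+}.
\end{equation}
For $k=k_0$ we have $u_{k_0}^n\ge1-2B_{k_0+3}/T_{k_0+4}\ge\ell_{k_0}$. Let $k>k_0$, and note that $(k-1)^+=\underline k+3$. If $B_k\le n\le B_{\underline k+3}$, then \eqref{eq:a} gives
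\[
\Gamma_k(B_{k-1},n)\ge c2^{-k/6}B_k/T_k>k^2.
\]
So $u_k^n\ge\ell_{k-1}-3k^{-2}$ by Lemma~\ref{lem:chain}\ref{ch:rise}. This proves \eqref{eq:late} unless $k=\underline k+2$, in which case it covers the times up to $B_{k+1}$. In that case $\Lambda_k\le T_{k-5}^{1/2}$. By \eqref{eq:c} and Lemma~\ref{lem:chain}\ref{ch:speed}, the further decrease of $u_k$ up to time $B_{k+4}$ is at most
\[
Ck^32^{k/3}\,\frac{\sqrt{B_{k+4}T_{k-5}}}{T_k}\le Ck^3\,2^{k/3+k/6-k}\le k^{-2}.
\]
So \eqref{eq:late} holds.

Since $k^+\ge k+1$, \eqref{eq:late} and Lemma~\ref{lem:chain}\ref{ch:order} give $u_k^N\ge7/8$ whenever $B_k\le N$. Combine this with \eqref{eq:early}. The difference $u_k^N-u_{k+1}^N$ is at most $1/4$ if $N<A_k$ or $N\ge B_{k+1}$, and it is at least $5/8$ if $B_k\le N\le A_{k+1}$. This is \eqref{eq:pattern} at time $N$. Therefore \eqref{eq:pattern} and \eqref{eq:late} hold at all times.

\textbf{Step 5: the algorithm follows the model.}
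Consider the event that, for every $k$, the indices $\zeta_n(k)$ with $0\le n\le B_{k+1}$ are pairwise distinct. It has probability at least $1-\delta$, by the choice of the $M_k$. We show by induction on $n$ that, on this event, the algorithm and the model have the same $z^n$ and the same weights.

The coordinates of $y$ start at zero and can only decrease, and $y_{k,l}$ moves only when $\zeta_n(k)=l$. If $n\le B_{k+1}$, the sampled coordinate $y_{k,\zeta_n(k)}^n$ is still zero, so the derivative of the $k$-th gate equals $q_k^n$. If $n>B_{k+1}$, this derivative lies between $0$ and $q_k^n=0$. Thus the $z$-part of $g^n$ is $\nabla\Phi(z^n)$, and its part in the $k$-th gate is $q_k^n$ times the basis vector of index $(k,\zeta_n(k))$. The latter parts are orthogonal at consecutive times. So the weights of the algorithm are given by \eqref{eq:model}, and the next iterates $z^{n+1}$ agree.

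On this event $u_{k_0}^n\ge7/8$ for all $n$. Since $f\ge\sum_kH_k(u_k-u_{k+1})\ge u_{k_0}-1/8$, we get $f\ge3/4$ on the convex hull of the iterates. By \eqref{eq:late}, $\norm{x^n}\ge\frac78R_k$ for $B_k\le n\le B_{k+1}$, so $\norm{x^n}\to\infty$. Finally, $\sum_n\norm{g^n-g^{n-1}}^2\ge k^{-6}(A_{k+1}-B_k)$ for every $k$, so this sum is infinite. Rescaling to general $\eta,\varepsilon$ multiplies the objective by $\eta\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:plane}}

Let $\eta=\varepsilon=1$ and $p=1+1/\nu>2$, and define
\[
f(t,y)=\max\Big\{st+ry-\frac{|s|^p+|r|^p}p\ :\ -1\le s\le-\frac{|r|^p}p\Big\}.
\]
The feasible set is convex and compact and contains the origin. So $f$ is convex and Lipschitz-continuous, and $f\ge0=f(0,0)$. The function $\psi(s,r)=(|s|^p+|r|^p)/p$ satisfies $\ip{\nabla\psi(v)-\nabla\psi(v')}{v-v'}\ge c\norm{v-v'}^p$. By the optimality conditions, the maximizer $(s,r)$ is therefore unique and depends $\nu$-H\"older continuously on $(t,y)$. It equals $\nabla f(t,y)$.

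Let $t\ge0$ and $|y|\le1$. The maximand is increasing in $s\le0$, so $s=-|r|^p/p$. Maximizing over $r$, we find that $r$ has the sign of $y$ and that
\begin{equation}\label{eq:plane}
|r|=(|y|/\ell)^\nu\le1,\qquad\text{where }\ell=1+t+|s|^{p-1}.
\end{equation}
Start from a large $t^0$ and from $y^0\in\left]0,1\right]$. Let $\omega^n$ and $\tilde\omega^n$ be the weights acting on $y$ and on $t$, which coincide if $d=1$. Let $s_n,r_n,\ell_n$ be the above quantities at $(t^n,y^n)$. By induction, $(t^n)$ is nondecreasing, $|y^n|\le1$ and $|s_n|\le|r_n|\le(t^0)^{-\nu}$. Consequently,
\[
\ell_n\ge t^0,\qquad|\ell_{n+1}-\ell_n|\le2,\qquad0\le\omega^{n+1}-\omega^n\le4(t^0)^{-\nu}.
\]
Set $\sigma_n=(\ell_n^\nu\omega^n)^{-1/(1-\nu)}$ and $a_n=|y^n|/\sigma_n$. With the constants of Lemma~\ref{lem:osc}, choose $t^0$ so large that $\sigma_n/\sigma_{n+1}\in[1/2,\varrho]$ for all $n$. Then choose $y^0$ so small that $a_0\le\bar a$. By \eqref{eq:plane}, the step taken by $y$ has length
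\begin{equation}\label{eq:planestep}
|r_n|/\omega^n=a_n^\nu\sigma_n.
\end{equation}
Thus $a_{n+1}=(\sigma_n/\sigma_{n+1})(a_n^\nu-a_n)$ whenever $a_n\le\bar a$. Lemma~\ref{lem:osc} with $\mu=\infty$ gives $\min\{a_0,c_0\}\le a_n\le\bar a$ for all $n$. In particular, $|y^n|\ge c|r_n|/\omega^n$.

Suppose that $(t^n)$ is bounded, so that $(\ell_n)$ is bounded too. Both weights are at most $C(1+\sum_{k\le n}r_k^2)^{1/2}$. Hence
\[
t^{n+1}-t^n=\frac{|r_n|^p}{p\,\tilde\omega^n}=\frac{|r_n||y^n|}{p\,\ell_n\tilde\omega^n}\ge\frac{c\,r_n^2}{1+\sum_{k\le n}r_k^2}.
\]
By Fact~\ref{fact}\ref{f:dini}, $\sum r_n^2<\infty$. Then $(\omega^n)$ is bounded, so $(\sigma_n)$ is bounded away from zero. By \eqref{eq:planestep}, so is $(|r_n|)$, which is a contradiction. Therefore $t^n\to+\infty$. \qed

\section{Proof of Proposition~\ref{prop:anchor}}

We use the notation of Section~\ref{sec:analysis}. The point $x^{n+1}$ minimizes
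\[
x\mapsto2\eta\big(\ip{g^n}{x}+\varphi(x)\big)+\norm{x-x^n}_{W_{n-1}}^2+\norm{x-x^0}_{W_n-W_{n-1}}^2.
\]
By strong convexity, the value of this function at $x^\star$ exceeds its minimum by at least $\norm{x^{n+1}-x^\star}_{W_n}^2$. Combining this with \eqref{eq:fpart} and Young's inequality, we obtain
\[
2\eta G_{n+1}+\eta D_n\le\norm{x^n-x^\star}_{W_{n-1}}^2-\norm{x^{n+1}-x^\star}_{W_n}^2+\norm{x^0-x^\star}_{W_n-W_{n-1}}^2+\tilde\rho_n,
\]
where $\tilde\rho_n=\eta^2\norm{g^{n+1}-g^n}_{W_{n-1}^{-1}}^2-\eta D_n$.

If $\nu<1$, Lemma~\ref{lem:errors}\ref{er:large} gives $\tilde\rho_n\le\rho_n+\eta^2M^2\sum_i(1/w_i^{n-1}-1/w_i^n)$. If $\nu=1$, then $D_n\ge\delta_n^2/(2L)$. The blocks whose weight diverges are then eventually absorbed by $\eta D_n$, and the other blocks have summable squared differences, so $\sum(\tilde\rho_n)_+<\infty$. In both cases, summation yields
\[
2\eta\sum_{k=1}^nG_k+\eta\sum_{k<n}D_k\le\norm{x^0-x^\star}_{W_{n-1}}^2+C\big(1+\sqrt{V_n}\big)=\OO\big(1+\sqrt{V_n}\big).
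\]
Lemma~\ref{lem:errors}\ref{er:growth}, whose proof also applies to $\nu=1$, gives $V_n=\OO(n^{1-\nu})$. Hence $\sum_{k=1}^nG_k=\OO(n^{(1-\nu)/2})$, and the claim follows by convexity. \qed

\end{document}
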